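# Fixed rows: a one-step counting proof of the Kingfisher lower bounds on Fisher's $p$

Claude

*Autonomous unpublished manuscript*

**Abstract** A search for significant dependency rules must be able to discard all specializations of a rule without evaluating them. Hämäläinen's Kingfisher algorithm does this with three lower bounds on the one-sided $p$-value of Fisher's exact test. The published proof of the strongest bound compares products of factorials and uses positive dependence. In this paper, we obtain all three bounds from one inclusion between finite sets. Fisher's $p$ is the proportion of rearrangements of the consequence that give the rule at least its observed frequency, and each bound counts those rearrangements that cover a fixed set of rows. The proof needs no algebraic inequality, no monotonicity property and no assumption on the direction of the dependence. It also shows exactly when the strongest bound is attained.

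**Keywords** Dependency rule · Fisher's exact test · Lower bound · Counting proof · Kingfisher algorithm

## 1 Introduction

Many scientific questions ask which combinations of factors occur together with an outcome. A geneticist, for example, may look for sets of alleles $X$ that are associated with a disease $A$, and rank the rules $X \rightarrow A$ by Fisher's exact test. There are exponentially many candidates. After examining $X$, one therefore wants to know whether any more specific rule $XQ \rightarrow A$ can still have a small $p$-value.

The main theorem behind the Kingfisher algorithm [4, Theorem 5] answers this question. If the data has $n$ rows and $m(\cdot)$ denotes absolute frequency, then for every extension $Q$

$$p_F(XQ \rightarrow A=a) \;\geq\; \binom{n-m(XA=a)}{m(A\neq a)} \Big/ \binom{n}{m(A\neq a)}.$$

In this paper, we prove the inequality by reading its right-hand side as a probability. Shuffle column $A$ at random. The right-hand side is the probability that all rows which originally satisfied both $X$ and $A=a$ still have $A=a$. When this happens, rule $XQ \rightarrow A=a$ has lost none of its rows, so its frequency is at least the observed one. The probability of the latter event is $p_F$.

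This is the whole argument. By fixing other sets of rows, it gives the other two Kingfisher bounds [4, Theorems 3 and 4] as well. The complexity analysis of the algorithm is a separate matter, which we do not consider.

Section 2 gives the definitions, and Sect. 3 compares the argument with earlier ones. Section 4 presents the bounds, the counting principle and the case of equality. An example follows in Sect. 5 and conclusions in Sect. 6. The three theorems are stated and deduced in Appendix A. A reader who wants only the proof needs Sects. 2 and 4.2 and the appendix.

## 2 Problem statement

We first fix the notation (Table 1) and then express Fisher's $p$ as a count.

**Table 1** Notations

| Notation | Meaning |
|---|---|
| $R$ | Set of binary attributes |
| $X, Y, Q \subseteq R$ | Attribute sets, with $XQ = X \cup Q$ |
| $1,\ldots,n$ | Rows of the data |
| $r(E)$ | Set of rows where condition $E$ holds |
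| $m(E)$ | Number of rows in $r(E)$ |
| $p_{abs} = \frac{m(A)!\,m(\neg A)!}{n!}$ | Reciprocal of $\binom{n}{m(A=a)}$, for either $a \in \{0,1\}$ |

### 2.1 Dependency rules

As a condition, $Y$ means that every attribute in $Y$ has value 1, and $\neg Y$ is its negation. Conditions written side by side are conjoined, so that $r(YA=a) = r(Y) \cap r(A=a)$. We consider rules $Y \rightarrow A=a$, where $A \in R \setminus Y$ and $a \in \{0,1\}$. The dependence is *positive*, if $n\,m(YA=a) > m(Y)\,m(A=a)$. The only property of specializations that we need is $r(XQ) \subseteq r(X)$.

### 2.2 Fisher's exact test

As in [4], the $p$-value is the one-sided tail

$$p_F(Y \rightarrow A=a) = p_{abs} \sum_{i=0}^{J} \binom{m(Y)}{m(YA=a)+i}\binom{m(\neg Y)}{m(\neg Y A\neq a)+i}, \tag{1}$$

where $J=\min\{m(YA\neq a),\, m(\neg YA=a)\}$. We use its classical reading as a permutation test (see, e.g., [6]).

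**Definition 1** (*Placement*) A placement of $A=a$ is a set $T$ of $m(A=a)$ rows. It is *extreme* for rule $Y \rightarrow A=a$, if $|T \cap r(Y)| \geq m(YA=a)$.

A placement that takes exactly $m(YA=a)+i$ rows from $r(Y)$ leaves out exactly $m(\neg YA\neq a)+i$ rows of $r(\neg Y)$. The $i$th term of the sum in (1) counts these placements, and there are none with $i>J$. Thus (1) says that

$$p_F(Y \rightarrow A=a) = p_{abs} \cdot (\text{number of extreme placements}). \tag{2}$$

## 3 Related research

The three bounds are due to Hämäläinen [3, 4]. They are counterparts of the $\chi^2$ bounds of Morishita and Sese [9]. In [4], each has its own proof. For the strongest, the problem is reduced to $Q=\emptyset$, and all terms of (1) but the first are dropped. The binomial coefficients are then expanded into products, which are compared factor by factor. That comparison is a polynomial inequality, whose verification uses positive dependence. This covers the rules that Kingfisher searches for, but for other rules the first term alone can be too small (Sect. 4.4).

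A more general approach is to show that all goodness measures satisfying certain axioms attain their best values at the same points [5]. For a particular measure, the axioms must then be verified.

The smallest $p$-value attainable with given margins is also used in multiple testing, by Tarone [11] and, for itemsets, by Terada et al. [12] and Minato et al. [8]. When $m(X) \leq m(A=a)$, this value is the second Kingfisher bound.

The closest arguments come from the theory of hypergeometric tails. Inequalities between the tails of related tables were given by Hájek and Havránek [2] and extended by Phipps [10], and Klenke and Mattner [7] study stochastic ordering in general. The shortest derivation that we can assemble from standard facts of this kind is the following. Let $H_s$ be the number of marked balls in $s$ draws without replacement from $n$ balls, of which $c=m(A=a)$ are marked. With $s=m(XQ)$, $k=m(XQA=a)$ and $l=m(XA=a)$,

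$$p_F = \Pr(H_s \geq k) \;\geq\; \Pr(H_k \geq k) = \frac{\binom{c}{k}}{\binom{n}{k}} \;\geq\; \frac{\binom{c}{l}}{\binom{n}{l}} = \frac{\binom{n-l}{n-c}}{\binom{n}{c}}.$$

This route needs monotonicity of the tail in the sample size, monotonicity of $\binom{c}{k}/\binom{n}{k}$ in $k$, and a binomial identity. Its first inequality follows from the folklore coupling in which a smaller sample is the beginning of a larger one. It also follows from a recent tail identity of Ai and Pelekis [1, Lemma 2.3], who use the case $k=1$.

Like that coupling, our proof bounds an event by a subevent, and we claim neither this idea nor the permutation view as new. The simplification comes from shuffling the consequence and taking the fixed rows from the *general* rule $X \rightarrow A=a$. One subevent then serves all specializations at once, and its size is the binomial coefficient in the theorem. Both monotonicity steps and the identity become unnecessary.

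## 4 Bounds for pruning the search space

In this section, we list the bounds and prove the principle that gives all of them. We then add two observations, on which the proofs of the bounds do not depend.

### 4.1 The three lower bounds

Table 2 lists the lower bounds on $p_F(XQ \rightarrow A=a)$. Bound *lb1* uses only the frequency of the consequence. Bound *lb2* uses also $m(X)$ and applies when $m(X) \leq m(A=a)$. The strongest bound, *lb3*, uses $m(XA=a)$. Each is determined by a set $W$ of fixed rows, as shown in Appendix A.

**Table 2** The Kingfisher bounds and their fixed rows

| Bound | Value | Fixed rows $W$ |
|---|---|---|
| *lb1* | $p_{abs}$ | $r(A=a)$ |
| *lb2* | $p_{abs}\binom{n-m(X)}{m(A\neq a)}$ | $r(X)$ |
| *lb3* | $p_{abs}\binom{n-m(XA=a)}{m(A\neq a)}$ | $r(XA=a)$ |

### 4.2 The fixed rows principle

**Principle 1** (*Fixed rows*) If $W$ is a set of rows with $r(YA=a) \subseteq W$ and $|W| \leq m(A=a)$, then

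$$p_F(Y \rightarrow A=a) \geq p_{abs}\binom{n-|W|}{m(A\neq a)}.$$

*Proof* Every placement $T \supseteq W$ is extreme, because $T \cap r(Y) \supseteq r(YA=a)$. Such a placement is obtained by leaving out any $m(A \neq a)$ of the $n-|W|$ rows outside $W$. Hence there are at least $\binom{n-|W|}{m(A\neq a)}$ extreme placements, and (2) gives the claim. □

### 4.3 Tightness

Since the proof has only one inequality, it is easy to see when nothing is lost.

**Observation 1** Let $m(XA=a)>0$ and $m(A\neq a)>0$. Then $p_F(XQ \rightarrow A=a)$ equals *lb3* if and only if $r(XQ)=r(XA=a)$.

*Proof* Write $S=r(XQ)$, $C=r(A=a)$ and $W=r(XA=a)$, so that $S\cap C \subseteq W \subseteq C$. By the proof of Principle 1, equality holds exactly when every extreme placement contains $W$. If $S=W$, an extreme placement must contain all of $S$, and equality holds.

If $S \neq W$, we can choose $u \in W$ and $v \notin C$ so that $u \notin S$ or $v \in S$. Indeed, a row of $W \setminus S$ can serve as $u$, a row of $S\setminus W$ can serve as $v$, and the other row can be chosen freely, since $W$ and the complement of $C$ are non-empty. Replacing $u$ by $v$ in $C$ does not decrease the size of the intersection with $S$. The result is an extreme placement that does not contain $W$. □

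In the two excluded cases, *lb3* and $p_F$ are both 1.

### 4.4 The first term

For positive dependencies, the proof in [4] has a by-product: the first term of (1) already reaches the bound. For completeness, we recover this too. The idea of comparing factors is from [4], and only their arrangement is different.

**Observation 2** If $Y \rightarrow A=a$ expresses positive dependence, the first term of the sum in (1) is at least $\binom{n-m(YA=a)}{m(A\neq a)}$.

*Proof* Let $w=m(YA=a)$, $x=m(YA\neq a)$, $y=m(\neg YA=a)$ and $z=m(\neg YA\neq a)$. Positive dependence means $wz>xy$. Thus $w(z+i) \geq iy$ for $1 \leq i \leq x$, and

$$\binom{w+x}{w}=\prod_{i=1}^{x}\Big(1+\frac{w}{i}\Big) \geq \prod_{i=1}^{x}\Big(1+\frac{y}{z+i}\Big)=\binom{x+y+z}{x+z}\Big/\binom{y+z}{z}.$$

Multiplying by $\binom{y+z}{z}$ gives the claim. □

Unlike Principle 1, this does not hold for all rules. If $w=z=0$ and $x=y=1$, the first term is 1 and the binomial coefficient is 2.

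## 5 Example

Let $n=6$, $r(A)=\{1,2,3\}$ and $r(X)=\{1,2,4\}$. There are 20 placements of $A$, and four of them contain $W=r(XA)=\{1,2\}$. These four are extreme for every rule $XQ \rightarrow A$, so *lb3* is $4/20$. Table 3 lists all possibilities for $r(XQ)$. The bound is attained only when $r(XQ)=W$, in agreement with Observation 1.

**Table 3** All possible specializations in the example

| $r(XQ)$ | $m(XQA)$ | $p_F(XQ \rightarrow A)$ |
|---|---|---|
| $\{1,2,4\}$ | 2 | $10/20$ |
| $\{1,2\}$ | 2 | $4/20$ |
| $\{1,4\}$ or $\{2,4\}$ | 1 | $16/20$ |
| $\{1\}$ or $\{2\}$ | 1 | $10/20$ |
| $\{4\}$ or $\emptyset$ | 0 | $20/20$ |

## 6 Conclusions and future research

Each Kingfisher lower bound is the probability that a random placement of the consequence covers a fixed set of rows. This reading proves all three bounds on the one-sided $p_F$, whatever the direction of the dependence, and identifies the specializations that attain the strongest one.

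The inclusion itself does not depend on the placements being equally likely. It may therefore be useful with other randomization schemes, provided that the probability of covering the fixed rows can be computed quickly.

## Appendix A: Proofs of the three bounds

Theorems 1, 2 and 3 below are Theorems 3, 4 and 5 of [4], respectively. Throughout, $A \in R$, $a \in \{0,1\}$, $X \subseteq R \setminus \{A\}$ and $Q \subseteq R \setminus (X \cup \{A\})$ are arbitrary.

**Theorem 1** $p_F(X \rightarrow A=a) \geq p_{abs}$.

*Proof* Apply Principle 1 with $Y=X$ and $W=r(A=a)$. The binomial coefficient is 1. □

**Theorem 2** *If $m(X) \leq m(A=a)$, then*

$$p_F(XQ \rightarrow A=a) \geq p_{abs}\binom{m(\neg X)}{m(A\neq a)} = \frac{m(\neg X)!\,m(A=a)!}{n!\,(m(A=a)-m(X))!}.$$

*Proof* Apply Principle 1 with $Y=XQ$ and $W=r(X)$. The two expressions agree, because $m(\neg X)-m(A\neq a)=m(A=a)-m(X)$. □

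**Theorem 3** (*Main bound*)

$$p_F(XQ \rightarrow A=a) \geq p_{abs}\binom{n-m(XA=a)}{m(A\neq a)}.$$

*Proof* Since $r(XQA=a) \subseteq r(XA=a) \subseteq r(A=a)$, Principle 1 applies with $Y=XQ$ and $W=r(XA=a)$. □
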